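# On the construction of estimates for dependent observations

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let $Y_1,\dots,Y_n$ be observations in standard Borel spaces. For each $\theta$ in a set $\Theta$, let $p_{\theta,\ell}$ be a Markov kernel giving the distribution of $Y_\ell$ conditionally on $Y_1,\dots,Y_{\ell-1}$. Put

$$h_\ell^2(s,t)=\tfrac12\int\big(\sqrt{dp_{s,\ell}}-\sqrt{dp_{t,\ell}}\big)^2,\qquad H^2(s,t)=\sum_\ell h_\ell^2(s,t).$$

On each sample path, $H$ is a pseudo-metric. Say that $\Theta$ has dimension at most $D$ on the path if, for every $\delta$, each subset of diameter at most $2\delta$ is a union of $2^D$ sets of diameter at most $\delta$.

For independent observations $H$ is not random, and Le Cam [1] constructs estimates with $E_\theta H^2(\hat\theta,\theta)\le KD\log(1+D)$. Birgé later removed the logarithm; see [2]. Le Cam also reports that an earlier argument of his was faulty, because it allowed the covers to be chosen after the data had been seen.

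Under dependence this difficulty is intrinsic, since the metric itself is known only afterwards. The available theorems use nets or brackets fixed in advance [3], [4], or the sequential covers of [5], which can be far larger than the covers of any one path. Sequential complexity is known to govern uniform martingale laws and online prediction [5]. Fitting a model after all the data are in is an easier task (the two tasks are compared in [6]), so one may hope that the dimension of the observed path is enough.

We show that it is not enough, for any estimate, and we determine what takes its place.

(a) For every finite $\Theta$, the minimax risk after one least favourable point has been adjoined is equivalent to the minimax risk of forecasting each observation from its predecessors (Theorem 1). There is a binary experiment of dimension at most 3 on every path whose minimax risk exceeds $n/120$.

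(b) Consider binary regression with success probabilities in $[1/4,3/4]$. A convex class can be fitted consistently, uniformly over sequential designs, if and only if its sequential fat-shattering dimension $D(\varepsilon)$ is finite at every scale. For an arbitrary class, the same condition is equivalent to an oracle inequality (Theorem 2). With one point adjoined, the risk is $\inf_\varepsilon\{n\varepsilon^2+D(\varepsilon)\}$ up to logarithms (Theorem 3).

(c) Consider linear regression with standard Gaussian errors, at least two parameters, and sequential designs whose regularized information matrix satisfies $\log\det V_n\le\Lambda$. The minimax quadratic risk, in excess of the initial loss $|\theta|^2$, is

$$T=n\tanh\frac{\Lambda}{4n}$$

to within $\frac12\log(T+2)+6$, for all $n$ and $\Lambda$ (Theorem 4). The number of parameters does not appear. An explicit recursion attains $T$, while ridge least squares loses a factor approaching 4 when $\Lambda/n$ is small. The construction also shows that no estimate can replace $o$ by $O$ in the consistency condition of Lai and Wei [7].

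(d) For a monotone regression function with values in $[0,1]$ and standard Gaussian errors, the minimax sum of squared errors under sequential designs is $n^{3/5}$, up to a logarithmic factor (Theorem 5). For fixed designs it is $O(n^{1/3})$ [8].

The closest earlier work concerns the linear model. Upper bounds of order $\log\det V_n$ for least squares are in [7] and [9]. Unfavourable designs for least squares are in [7], [10] and [11]. Minimax lower bounds showing that adaptivity inflates normalized errors, up to constant factors, are in [12] and [13]. We have not found the exact value in (c), the necessity statements in (a) and (b), or the rate in (d) in the literature.

Our unfavourable designs come from the feedback codes of Horstein [14] and of Schalkwijk and Kailath [15]. Below, $K$ denotes universal constants.

**2. Comparison of estimation with forecasting.**

A *forecast* is any sequence $q=(q_\ell)$ of kernels of the above kind. It determines a distribution $P_q$ for the observations. An *estimate* is a sequence $\hat p=(\hat p_\ell)$ of probability measures, each of which may depend on all $n$ observations. The definition of $H$ applies to both. When $\Theta$ is finite, replacing an estimate by a nearest point of $\Theta$ multiplies the loss by at most 4. Let

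$$R(\Theta)=\inf_{\hat p}\sup_\theta E_\theta H^2(\hat p,\theta),\qquad F(\Theta)=\inf_q\sup_\theta E_\theta H^2(q,\theta),$$

and let $R^+(\Theta)=\sup_q R(\Theta\cup\{q\})$. Adjoining $q$ raises the dimension by at most 1, so a bound in terms of dimension could not distinguish $R^+$ from $R$.

For a prior $\pi$, write $E_\pi$ for expectation over both the parameter and the observations.

**Lemma 1.** *If $P_q=\int P_\theta\,\pi(d\theta)$, then every estimate satisfies*

$$E_\pi H^2(\hat p,\theta)+E_qH^2(\hat p,q)\ge\tfrac12E_\pi H^2(\theta,q).$$

*The same holds for any other pseudo-metric determined by the path.*

*Proof.* The variable $H^2(\hat p,q)$ is a function of the observations, so $E_q$ may be replaced by $E_\pi$. The triangle inequality does the rest. ∎

**Theorem 1.** *For every finite $\Theta$,*

$$\tfrac14F(\Theta)\le R^+(\Theta)\le K\,[1+F(\Theta)].$$

*Proof.* Squared Hellinger distance is convex, and forecasts can be mixed kernel by kernel. Hence the vectors in $\mathbb R^\Theta$ which dominate the risk vector of some forecast form a convex set. By separation, there is a prior $\pi$ such that $E_\pi H^2(\theta,q)\ge F(\Theta)$ for all $q$. Take for $q$ the conditional distributions of the mixture $\int P_\theta\,d\pi$. Lemma 1 gives the first inequality.

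For the second we use a robust test of the kind studied by Birgé [2] and Baraud [16]. Let $q$ be the adjoined point, and let $g$ be a forecast with maximum risk at most $F(\Theta)+1$. At a given step and past, identify the measures with their densities and put

$$m=(q+g)/2,\qquad \varphi=\sqrt{q/m}\le\sqrt2,$$

with $0/0=1$. Let $h$ denote Hellinger distance. A pointwise comparison gives $h(g,q)\le4h(m,q)$. Also $\int_{q>0} q/\varphi=1-h^2(m,q)$.

Since $g=m+(m-q)$, $(m-q)(\varphi-1)\le0$ and $g\le 2m$, we have

$$\int g(\varphi-1)\le-h^2(m,q),\qquad \int g(\varphi-1)^2\le4h^2(m,q).$$

For any density $p$, write $p-g=(\sqrt p-\sqrt g)^2+2\sqrt g(\sqrt p-\sqrt g)$. The Cauchy–Schwarz inequality yields

$$\int p(\varphi-1)\le-h^2(m,q)+h^2(p,g)+4\sqrt2\,h(p,g)h(m,q)\le-\tfrac12h^2(m,q)+17h^2(p,g).$$

Let $U=\prod_\ell\varphi_\ell(Y_\ell)$. Successive conditioning gives

$$E_q\,U^{-1}e^{H^2(m,q)}\le1,\qquad E_\theta\,U e^{\frac12H^2(m,q)-17H^2(\theta,g)}\le1.$$

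Since $x\le e^x$, it follows that

$$E_q[H^2(m,q);U<1]\le1,\qquad E_\theta[H^2(m,q);U\ge1]\le2+34E_\theta H^2(\theta,g).$$

Estimate by $q$ if $U\ge1$ and by $g$ otherwise. The triangle inequality and $H(g,q)\le4H(m,q)$ complete the proof. ∎

The adjoined point can be very simple. Take distinct $a,b\in[1/4,3/4]$. For $\theta\in[0,1]$, let $s_\theta(x)$ equal $a$ if $x<\theta$ and $b$ if $x\ge\theta$. Let $Y_\ell$ be binary, with conditional success probability $s_\theta(x_\ell)$.

Fix $w\in(0,1)$. The *quantile design* takes for $x_\ell$ the $w$-quantile of the posterior distribution of $\theta$ given $Y_1,\dots,Y_{\ell-1}$, computed from the uniform prior $\pi$. The posterior has a positive density, so this is a well defined deterministic rule.

Under the mixture, $s_\theta(x_\ell)=b$ with conditional probability $w$ at every step. The observations are therefore independent Bernoulli variables with mean

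$$c=a+w(b-a).$$

Thus Lemma 1 applies with $q$ equal to the constant $c$.

**Corollary 1.** *For every $n$ there is an experiment with $n$ binary observations whose dimension is at most 3 on every path and whose minimax risk exceeds $n/120$.*

*Proof.* Take $a=1/4$, $b=3/4$, $w=1/2$, and adjoin the fair coin $q$. On a path, $H^2(s,t)$ is a constant multiple of $|N(s)-N(t)|$, where $N(t)$ counts the $x_\ell<t$. A set of diameter $2\delta$ is therefore covered by four sets of diameter at most $\delta$, together with $\{q\}$. Finally, $H^2(\theta,q)=n(1-\cos\frac{\pi}{12})>n/30$ on every path. ∎

**3. Application to binary regression.**

Let $\mathcal F$ be a nonempty class of functions from a set $\mathcal X$ to $[1/4,3/4]$. In this section a design is a known rule $x_\ell=x_\ell(Y_1,\dots,Y_{\ell-1})$, and $Y_\ell$ is binary with conditional mean $f(x_\ell)$.

Identify $f$ with the vector $(f(x_\ell))\in\mathbb R^n$. On this range $\frac12\|f-g\|^2\le H^2(f,g)\le\|f-g\|^2$, so we use the loss $\|\hat p-f\|^2$. Let $R_n(\mathcal F)$ be the supremum over designs of the minimax risk. Define $R_n^+(\mathcal F)$ likewise, with the supremum also taken over one adjoined forecast with values in $[1/4,3/4]$.

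A tree of depth $k$ assigns a point $z_\sigma\in\mathcal X$ to each binary string $\sigma$ of length less than $k$. It is *$\varepsilon$-shattered* if there are numbers $t_\sigma$ and, for each string $\alpha$ of length $k$, a function $f_\alpha\in\mathcal F$ such that

- $f_\alpha(z_\sigma)\ge t_\sigma+\varepsilon/2$ when $\alpha$ begins with $\sigma1$;
- $f_\alpha(z_\sigma)\le t_\sigma-\varepsilon/2$ when $\alpha$ begins with $\sigma0$.

Let $D(\varepsilon)$ be the supremum of the depths of such trees.

We use the covering theorem of Rakhlin, Sridharan and Tewari [5]. For every design and $0<\varepsilon\le1$, there is a set $\mathcal V$ of predictable sequences with

$$|\mathcal V|\le(2en/\varepsilon)^{D(\varepsilon)}\tag{1}$$

such that, for every $f\in\mathcal F$ and every path, some $v\in\mathcal V$ satisfies $\max_\ell|v_\ell-f(x_\ell)|\le\varepsilon$. We may take the $v_\ell$ in $[1/4,3/4]$.

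If $\xi_\ell$ is $Y_\ell$ minus its conditional mean, Hoeffding's lemma gives, for predictable $u$,

$$E\exp\{\lambda\langle\xi,u\rangle-\lambda^2\|u\|^2/8\}\le1.\tag{2}$$

The next lemma is a real-valued form of the argument of Shelah and Hodges [17]; compare [18].

**Lemma 2.** *If $D(\varepsilon)=\infty$ for some $\varepsilon>0$, there are $a\ne b$ in $[1/4,3/4]$ with the following property. For all $N$ and $\gamma>0$ there exist $z_1,\dots,z_N\in\mathcal X$ and $f_0,\dots,f_N\in\mathcal F$ such that $f_i(z_j)$ is within $\gamma$ of $a$ for $j\le i$, and within $\gamma$ of $b$ for $j>i$.*

*Proof.* A two-coloured tree of depth $j+k$ contains an embedded tree of depth $j$ in the first colour or one of depth $k$ in the second. This follows by induction, on considering the root and its two branches. Embedded subtrees of shattered trees are shattered.

Colour the nodes according to which of finitely many intervals of length $\varepsilon/2$ contains $t_\sigma$. We obtain arbitrarily deep trees shattered around a single number $t$, with margin $\varepsilon/4$.

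Take such a tree and any $g_1\in\mathcal F$. Pass to a subtree on which $g_1\ge t$ throughout, or $g_1<t$ throughout. Let $u_1$ be its root. Keep the branch whose functions lie on the other side of $t$ at $u_1$, and keep only those functions. Repeating this, we obtain arbitrarily long sequences with

$$|g_j(u_i)-g_i(u_j)|\ge\varepsilon/4\qquad(i<j).$$

By Ramsey's theorem we may assume that all the pairs $(g_j(u_i),g_i(u_j))$, $i<j$, are within $\gamma$ of one point $(a,b)$. By compactness, one point with $|a-b|\ge\varepsilon/4$ serves for all lengths and all $\gamma$. Put $f_i=g_{2i+1}$ and $z_j=u_{2j}$. ∎

**Theorem 2.** *The following are equivalent.*

(i) *$D(\varepsilon)<\infty$ for every $\varepsilon>0$.*

(ii) *$R_n(\operatorname{conv}\mathcal F)=o(n)$.*

(iii) *There are $C\ge1$ and $\rho_n=o(n)$ such that every design admits an estimate satisfying, for all $p:\mathcal X\to[1/4,3/4]$,*

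$$E_p\|\hat p-p\|^2\le C\inf_{f\in\mathcal F}E_p\|f-p\|^2+\rho_n.$$

*If they fail, there is $\kappa>0$, depending on $\mathcal F$, such that $R_n(\operatorname{conv}\mathcal F)\ge\kappa n$ and $R_n(\mathcal F)\ge\kappa\sqrt n$ for all $n$.*

*Proof.* Assume (i), and let $\Xi=\sup_{f\in\mathcal F}|\langle\xi,f\rangle|$. By (2),

$$E\,\Xi\le n\varepsilon+\sqrt{n\log(2|\mathcal V|)}.$$

Hence (1) gives $E\,\Xi=o(n)$, uniformly in $p$ and the design. Least squares over the closed convex hull satisfies $\|\hat p-p\|^2\le\|f-p\|^2+4\Xi$ for each $f\in\operatorname{conv}\mathcal F$. This gives (ii) and (iii).

Now suppose that (i) fails. Take $a,b$ from Lemma 2 and put $\delta=|b-a|$. The quantile design uses $N<2^n$ distinct points in all. Replace them, in increasing order, by $z_1,\dots,z_N$. On these points each $s_\theta$ is within $\gamma$ of some $f_i$, the constant $a$ is within $\gamma$ of $f_N$, and the constant $c$ is within $\gamma$ of $(1-w)f_N+wf_0$.

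Estimates may be taken with values in $[1/4,3/4]$. These substitutions then change every risk by at most $Kn^2\gamma$. Since $\gamma$ is arbitrary, we may compute with $s_\theta$, $a$ and $c$ themselves.

Lemma 1 gives

$$E_\pi\|\hat p-s_\theta\|^2+E_c\|\hat p-c\|^2\ge\tfrac12nw(1-w)\delta^2.$$

With $w=1/2$ we obtain $R_n(\operatorname{conv}\mathcal F)\ge n\delta^2/16$. Under (iii), the left side is at most $Cnw^2\delta^2+2\rho_n$. The choice $w=1/(4C+2)$ then forces $\rho_n\ge nw\delta^2/8$. Thus (ii) and (iii) fail.

For the last assertion take $w=\frac12n^{-1/2}$, and let $M$ count the $\ell$ with $s_\theta(x_\ell)=b$. Then $E_\pi M=\sqrt n/2$ and

$$(b-a)M=\sum(Y_\ell-a)-\sum\xi_\ell .$$

The first sum is a shifted binomial variable and the second is a martingale. It follows that $E_\pi M^2\le4n/\delta^2$.

The likelihood ratio $Z=dP_c/dP_a$ satisfies $E_\pi Z^2\le(1+Kw^2)^n\le K$. Since $\|s_\theta-a\|^2=\delta^2M$,

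$$E_\pi\|\hat p-s_\theta\|^2+E_a\|\hat p-a\|^2\ge E_\pi\frac{\delta^2M}{1+Z}\ge\frac{\delta^2(E_\pi M)^2}{E_\pi[M(1+Z)]}\ge\frac{\delta^3\sqrt n}{K}.\qquad∎$$

For example, the monotone functions from the line to $[1/4,3/4]$ form a convex class, and bisection shows that $D(1/2)=\infty$. A monotone dose-response curve therefore cannot be fitted consistently, uniformly over sequential designs, even at the doses actually used.

With the adjoined point, the rate is determined as well.

**Theorem 3.** *Let $\Gamma_n=\inf_{\varepsilon>0}\{n\varepsilon^2+D(\varepsilon)\}$. For $n\ge2$,*

$$\frac{\Gamma_n}{K\log n}-1\le R_n^+(\mathcal F)\le K(1+\Gamma_n)\log n.$$

*Proof.* Let $q$ be the adjoined forecast and $p$ the true mean. Let $\hat v$ be the least squares choice in $\mathcal V'=\mathcal V\cup\{q\}$, and put

$$G=\max_{v\in\mathcal V'}\big\{2|\langle\xi,v-p\rangle|-\tfrac12\|v-p\|^2\big\}.$$

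By (2), $EG\le\log(2|\mathcal V'|)$. On each path, compare $\hat v$ with a $v$ within $\varepsilon$ of $p$. This gives $\|\hat v-p\|^2\le3n\varepsilon^2+4G$. Now use (1). Restricting $\varepsilon$ to $[n^{-1/2},1]$ raises the infimum $\Gamma_n$ by at most 1, so the upper bound follows.

For the lower bound, note that $\Gamma_n\le n$. We may assume that

$$k=\lfloor\Gamma_n/(8\log2n)\rfloor\ge1.$$

Choose $\varepsilon$ with $n\varepsilon^2=\Gamma_n/2$. Then $D(\varepsilon)\ge\Gamma_n/2\ge k$. Take a shattered tree of depth $k$ and the uniform prior on its functions $f_\alpha$.

Starting from the root, observe $\lfloor n/k\rfloor\ge2\varepsilon^{-2}\log2n$ times at the current node $z_\sigma$. Choose the next node by comparing the average with $t_\sigma$. Any remaining observations are placed arbitrarily. By Hoeffding's inequality, this recovers $\alpha$ with probability at least $1/2$.

By Fano's inequality, the mutual information between $\alpha$ and the observations is at least $(k/2-1)\log2$. Let $q$ be the predictive forecast. By the chain rule and the $\chi^2$ bound on each Bernoulli divergence, the same information is at most $\frac{16}{3}E_\pi\|f_\alpha-q\|^2$. Lemma 1 concludes the proof. ∎

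**4. The Gaussian linear case.**

We now consider the stochastic regression model of [7],

$$Y_\ell=x_\ell^{\top}\theta+\xi_\ell,\qquad\theta\in\mathbb R^d.$$

For some filtration $(\mathcal G_\ell)$, the vector $x_\ell$ is $\mathcal G_{\ell-1}$-measurable. The error $\xi_\ell$ is $\mathcal G_\ell$-measurable, standard normal, and independent of $\mathcal G_{\ell-1}$. An estimate is a function of the pairs $(x_\ell,Y_\ell)$. Put

$$V_\ell=I+\sum_{j\le\ell}x_jx_j^\top,\qquad\|u\|_V^2=u^\top Vu.$$

Apart from the term $I$, the loss $\|s-t\|^2_{V_n}$ is eight times the sum of the negative logarithms of the conditional affinities. That is the loss proposed in Section 6 of [1]. On every path it is the square of a Euclidean distance on $\mathbb R^d$. Define

$$R_d(n,\Lambda)=\inf_{\hat\theta}\ \sup\ \big\{E\|\hat\theta-\theta\|_{V_n}^2-|\theta|^2\big\},$$

the supremum being over $\theta\in\mathbb R^d$ and designs with $\log\det V_n\le\Lambda$ almost surely. The subtracted term is the loss of the guess 0 before any observation. If only nonrandom designs were allowed, ridge least squares would bound this quantity by $d$.

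**Theorem 4.** *Let $d\ge2$, $n\ge1$, $\Lambda>0$ and $T=n\tanh(\Lambda/4n)$. Then*

$$T-\tfrac12\log(T+2)-6\le R_d(n,\Lambda)\le T.$$

*The upper bound is attained by the recursion*

$$\hat\theta_0=0,\qquad\hat\theta_\ell=\hat\theta_{\ell-1}+\frac{r_\ell}{1+r_\ell}V_\ell^{-1}x_\ell\,(Y_\ell-x_\ell^\top\hat\theta_{\ell-1}),\qquad r_\ell^2=\frac{\det V_\ell}{\det V_{\ell-1}}.\tag{3}$$

*The lower bound also holds for the smaller loss $\sum_\ell[x_\ell^\top(\hat\theta-\theta)]^2$. If $d\ge3$, it holds for a single deterministic feedback rule known to the statistician.*

The reduced gain in (3) is the one used in square-root filtering to update deviations from the mean [19]. Here it is applied to the estimate itself.

*Proof of the upper bound.* Consider (3) with a general gain $g$ in place of $r_\ell/(1+r_\ell)$. Put $L_\ell=\|\hat\theta_\ell-\theta\|_{V_\ell}^2$ and $u=x_\ell^\top(\theta-\hat\theta_{\ell-1})$. Since $x_\ell^\top V_\ell^{-1}x_\ell=1-r_\ell^{-2}$,

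$$L_\ell-L_{\ell-1}=u^2-2gu(u+\xi_\ell)+g^2(1-r_\ell^{-2})(u+\xi_\ell)^2.\tag{4}$$

For the gain in (3),

$$g^2(1-r_\ell^{-2})=2g-1=\frac{r_\ell-1}{r_\ell+1}=\tanh\big(\tfrac14\log r_\ell^2\big).$$

The terms in $u^2$ cancel, and (4) becomes $(2g-2)u\xi_\ell+(2g-1)\xi_\ell^2$. The constraint on $\det V_n$ bounds the design, so all terms are integrable. Hence

$$EL_n=|\theta|^2+E\sum_\ell\tanh\big(\tfrac14\log r_\ell^2\big).\tag{5}$$

Since $\sum\log r_\ell^2\le\Lambda$, concavity bounds the sum by $T$.

*Proof of the lower bound.* If $\Lambda\le2\log(T+2)$, then $T\le\frac12\log(T+2)$ and the assertion is trivial. Otherwise define $r>1$ and $\tau$ by

$$2n\log r=\Lambda-2\log(T+2),\qquad\tau=\frac{r-1}{r+1}.$$

Since $\tanh$ is increasing and 1-Lipschitz,

$$T-\tfrac12\log(T+2)\le n\tau\le T.$$

We give one construction for $d=3$ and one for $d=2$. Larger $d$ is obtained by appending zeros.

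In both constructions, $\theta$ is built from a fair sign $\sigma$, which is its last coordinate, and an independent standard normal variable $\phi$. In both, $E|\theta|^2=2$. Put

$$\mu=\tfrac12\{E(\theta\mid\text{data},\sigma=1)-E(\theta\mid\text{data},\sigma=-1)\},$$

and let $V'$ be $V_n$ without its last row and column. We shall verify three properties.

(A) The sign $\sigma$ is independent of the data.

(B) The vector $(\mu,x_1^\top\mu,\dots,x_n^\top\mu)$ is Gaussian, and $n\tau-1\le E\sum_\ell(x_\ell^\top\mu)^2\le n\tau$.

(C) $\det V'\le r^{2n}$.

*The case $d=3$.* Let $\theta=(\phi,0,1)$ if $\sigma=1$, and $\theta=(0,\phi,-1)$ if $\sigma=-1$. Let $\phi_\ell^{\pm}$ be the posterior mean of $\phi$ after $\ell$ steps, computed on the assumption that $\sigma=\pm1$. Both are functions of the observations. Take $x_\ell=(a_\ell,b_\ell,z_\ell)$, where

$$a_\ell=\sqrt{(r-1)r^{\ell-1}},\qquad b_\ell=(-1)^\ell a_\ell,\qquad2z_\ell=b_\ell\phi_{\ell-1}^--a_\ell\phi_{\ell-1}^+.$$

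Under either sign, the posterior of $\phi$ after $\ell$ steps is normal with precision $r^\ell$. The predictive distribution of $Y_\ell$ is normal with variance $r$, and the choice of $z_\ell$ gives it the same mean under both signs. This proves (A). Both diagonal entries of $V'$ equal $r^n$, which proves (C).

The common innovations $e_\ell$ are independent $N(0,r)$ variables. The increments of $\phi^+_\ell$ and $\phi^-_\ell$ are $a_\ell r^{-\ell}e_\ell$ and $b_\ell r^{-\ell}e_\ell$. Since $\mu=(\phi_n^+/2,-\phi_n^-/2,1)$,

$$x_\ell^\top\mu=\tfrac12a_\ell(\phi_n^+-\phi_{\ell-1}^+)-\tfrac12b_\ell(\phi_n^--\phi_{\ell-1}^-)=\frac{r-1}{r}\sum_{\substack{j\ \mathrm{odd}\\1\le j\le n-\ell}}r^{-j/2}e_{\ell+j}.\tag{6}$$

The variance of (6) lies between $\tau(1-r^{\ell-n})$ and $\tau$. The total deficit is at most $\tau r/(r-1)<1$, which proves (B).

*The case $d=2$.* Let $\theta=(\phi,\sigma)$ and $a_\ell^2=(r-1)r^{2\ell-2}$. This time the rule generating the design is randomized and depends on $\theta$. That is permitted, because the supremum ranges over pairs of a parameter and a design. The rule uses auxiliary variables $Y_\ell'$, which we include in the data.

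Suppose that, given $\sigma$ and the data before step $\ell$, the law of $\phi$ is $N(c_\ell+\sigma m_\ell,\,r^{2-2\ell})$, with $c_\ell$ and $m_\ell$ functions of those data. This holds initially with $c_1=m_1=0$. Take

$$x_\ell=a_\ell(1,-m_\ell).$$

Then $Y_\ell$ has predictive law $N(a_\ell c_\ell,r)$ under either sign. Observing it reduces the posterior variance to $r^{1-2\ell}$ and replaces $c_\ell$ by

$$c_{\ell+1}=c_\ell+a_\ell r^{1-2\ell}(Y_\ell-a_\ell c_\ell).$$

Next, with a fresh standard normal variable $\xi'_\ell$, generate

$$Y_\ell'=\sigma\sqrt r\,a_\ell(\phi-c_{\ell+1}-\sigma m_\ell)+\xi_\ell'.$$

Its predictive law is $N(0,r)$ under either sign. It reduces the variance to $r^{-2\ell}$ and replaces $m_\ell$ by $m_{\ell+1}=m_\ell+\sqrt r\,a_\ell r^{-2\ell}Y_\ell'$. This completes the induction and proves (A).

The increments of $m_\ell$ are independent and centred normal, with variances $(r-1)r^{-2\ell}$. Since $\mu=(m_{n+1},1)$, the variable $x_\ell^\top\mu=a_\ell(m_{n+1}-m_\ell)$ has variance $\tau(1-r^{-2(n-\ell+1)})$. This gives (B). Finally, $V'=1+\sum a_\ell^2\le r^{2n}$, which is (C).

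*Conclusion.* Let $Q=\|\mu\|_{V_n}^2$. By (A), $E|\mu|^2\le E|\theta|^2=2$. Hence $EQ\le T+2$. By (B), $Q$ is the squared norm of a Gaussian vector, so $EQ^2\le3(T+2)^2$. Therefore

$$E[Q;\,Q>(T+2)^2]\le3.$$

The last coordinate of $\mu$ is 1. The Schur complement formula and (C) give

$$\det V_n=\det V'\cdot\min_{u_d=1}\|u\|_{V_n}^2\le r^{2n}Q.$$

Modify the design by setting $x_\ell=0$ from the first step at which $\log\det V_\ell$ would exceed $\Lambda$. The modified design is admissible, and it agrees with the original one whenever $Q\le(T+2)^2$. Give the statistician all the data of the unmodified experiment, which can only help.

By (A), on the event $Q\le(T+2)^2$ the posterior expectation of $\sum[x_\ell^\top(\hat\theta-\theta)]^2$ is at least $\sum(x_\ell^\top\mu)^2$. The Bayes risk is therefore at least $n\tau-1-3$. Subtracting $E|\theta|^2=2$ gives the theorem. ∎

**Note 1.** The upper bound uses only that the errors have conditional mean zero and conditional variance at most one.

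**Note 2.** The gain $g=1$ gives ridge least squares. The conditional mean of (4) is then $1-r_\ell^{-2}-r_\ell^{-2}u^2$. Its worst excess risk is therefore exactly $n(1-e^{-\Lambda/n})$. This value is attained by taking $\theta=0$, $x_\ell\perp\hat\theta_{\ell-1}$ and $r_\ell^2=e^{\Lambda/n}$. When $\Lambda/n\to0$ it is asymptotic to $\Lambda$, whereas $T\sim\Lambda/4$.

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $V_n$. Lai and Wei [7] proved that least squares is strongly consistent if $\lambda_{\min}\to\infty$ and $\log\lambda_{\max}=o(\lambda_{\min})$ almost surely. They showed that $o$ cannot be replaced by $O$ for least squares. This is true of every estimate.

**Corollary 2.** *There are a known feedback design and a set $\Theta_0\subset\mathbb R^3$ such that $\lambda_{\min}\to\infty$ and $\log\lambda_{\max}=O(\lambda_{\min})$ almost surely under each $\theta\in\Theta_0$, yet no sequence of estimates is consistent on $\Theta_0$.*

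*Proof.* Run the construction for $d=3$ indefinitely, with $r=2$ and without modification. Write $\mu_n$ and $Q_n$ for $\mu$ and $Q$.

The coefficients in (6) are summable, so the Gaussian vector $(x_\ell^\top\mu_n)_{\ell\le n}$ has a covariance matrix of bounded norm. Gaussian concentration and the Borel–Cantelli lemma give, almost surely,

$$Q_n/n\to1/3,\qquad\max_{\ell\le n}(x_\ell^\top\mu_n)^2=O(\log n).$$

Also, $\mu_n$ converges almost surely.

Let $g$ consist of the first two coordinates of $V_n\mu_n$. Then $|g|^2=O(2^n\log n)$. The off-diagonal entry of $V'$ has modulus at most $2^{n-1}$, so $V'\ge2^{n-1}I$. Any vector can be written $u=u_3\mu_n+(u',0)$, and then

$$\|u\|_{V_n}^2\ge u_3^2\big(Q_n-2^{2-n}|g|^2\big)+2^{n-2}|u'|^2.$$

Hence $\liminf\lambda_{\min}/n>0$. On the other hand, $\lambda_{\max}\le\det V_n\le4^nQ_n$.

By Fubini's theorem, these conclusions hold almost surely for all $\theta$ in a set $\Theta_0$ of prior probability one. Estimates consistent on $\Theta_0$ would recover $\sigma$, contrary to (A). ∎

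**5. Extension to Gaussian regression on the line.**

A mixture of Bernoulli laws is a Bernoulli law. A mixture of unit normal laws has a larger variance, and the statistician can look for the excess. When the design points lie on a line, this restores consistency, at a slower rate.

Keep the assumptions of Section 4 on the filtration and the errors. Let $x_\ell$ be real and $Y_\ell=f(x_\ell)+\xi_\ell$. For a class $\mathcal C$, let $\bar R_n(\mathcal C)$ be the minimax value of $E\sum(\hat f_\ell-f(x_\ell))^2$, the supremum being over $f\in\mathcal C$ and all designs.

Let $\mathcal C(m,\eta)$ consist of the functions $f:\mathbb R\to[0,1]$ for which the line can be partitioned into at most $m$ intervals, on each of which $f$ oscillates by at most $\eta$.

**Theorem 5.** *For $n\ge2$,*

$$\bar R_n(\mathcal C(m,\eta))\le n\eta^2+K\sqrt{mn\log n}.$$

*For $2\le m\le n$, one has $\bar R_n(\mathcal C(m,0))\ge\sqrt{mn}/K$. If $\mathcal M$ is the class of nondecreasing functions from $\mathbb R$ to $[0,1]$, or the class of functions from $\mathbb R$ to $[0,1]$ of total variation at most 1, then*

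$$n^{3/5}/K\le\bar R_n(\mathcal M)\le Kn^{3/5}(\log n)^{2/5}.$$

*The lower bounds hold for known deterministic feedback rules.*

*Proof.* For the first inequality we may assume $m\log n\le n$ and $m\le n$, since the loss of an estimate with values in $[0,1]$ is at most $n$.

Order the indices by the values $x_\ell$, breaking ties by time. Insert $1,\dots,n$ successively into a binary search tree for this order. Let $S_j$ consist of $j$ and its descendants. Each $S_j$ is an interval for the order. Whether $\ell\in S_j$ is determined by $x_1,\dots,x_\ell$, and hence before $\xi_\ell$ is drawn.

Let $\mathcal A$ be the family of the sets $S_j$ and $S_j\setminus S_k$, $j\ne k$. It is indexed by $n^2$ labels, and each label gives a predictable indicator. Put

$$B(A)=K_0\big(\sqrt{|A|\log n}+\log n\big).$$

A *candidate* is a vector $g\in[0,1]^n$ together with a partition of the ordered indices into at most $m$ intervals, called cells, on each of which $g$ oscillates by at most $\eta$. Call it *acceptable* if, for every $A\in\mathcal A$ and each of its cells $J$,

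$$\Big|\sum_{A\cap J}(Y_\ell-g_\ell)\Big|\le B(A),\qquad\Big|\sum_A(Y_\ell^2-1-g_\ell^2)\Big|\le B(A).\tag{7}$$

The estimate is an acceptable candidate if one exists, and zero otherwise. For each of the finitely many partitions the constraints define a compact set, so the choice can be made measurably.

For the true $f$, with the cells induced by its own partition of the line, the sums in (7) are martingales. Their increments are predictable indicators multiplied by $\xi_\ell$ or by $\xi_\ell^2-1+2f(x_\ell)\xi_\ell$. These variables have conditional moment generating functions at most $e^{K\lambda^2}$ for $|\lambda|\le1/4$.

Apply the exponential supermartingale bound with $\lambda=\pm\min\{1/4,\sqrt{(\log n)/k}\}$ for each possible value $k$ of $|A|$. A union bound shows that, for a suitable universal $K_0$, the truth is acceptable with probability at least $1-1/n$.

It remains to compare two acceptable candidates $f$ and $g$. Mark each index whose cell, in either partition, differs from that of its predecessor in the order. Close the marked set under lowest common ancestors in the tree. There are then at most $4m$ marked nodes, and their removal leaves at most $8m+1$ components.

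At most one marked node is a child of a given component, since the lowest common ancestor of two such nodes would lie in the component. Every component $A$ therefore belongs to $\mathcal A$. It is the union of at most two order intervals, each contained in one cell of each partition. There are two cases.

Suppose first that there are two intervals and that both partitions separate them. On each interval, (7) gives $|\sum(f-g)|\le2B(A)$. There $f-g$ oscillates by at most $2\eta$, and its mean has modulus at most 1. Consequently

$$\sum_A(f-g)^2\le|A|\eta^2+4B(A).$$

Otherwise $A$ lies in a single cell of one partition, say that of $f$. Choose $c\in[0,1]$ with $|f-c|\le\eta/2$ on $A$. By (7),

$$\Big|\sum_A(f-g)\Big|\le3B(A),\qquad\Big|\sum_A(f^2-g^2)\Big|\le2B(A).$$

Hence $\sum_A(g-c)^2\le\sum_A(f-c)^2+8B(A)$, and

$$\sum_A(f-g)^2\le|A|\eta^2+16B(A).$$

Sum over the components, use the Cauchy–Schwarz inequality, and add $4m$ for the marked nodes. This proves the first inequality.

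A function of variation at most 1 belongs to $\mathcal C(m+1,1/m)$. The choice $m=\lceil(n/\log n)^{1/5}\rceil$ gives the upper bound for $\mathcal M$.

For the lower bounds, divide the observations into $j$ blocks of sizes $k_i\le k=\lceil n/j\rceil$. Choose $a>0$ with $ka^4\le1/16$. Independently on each interval $(i-1,i]$, let $f$ be with equal probability either a constant $c_i$, or a step from $c_i-a$ to $c_i+a$ at a uniformly distributed point. Extend $f$ by constants outside $(0,j]$.

In block $i$, observe at the posterior median of the position of the step, computed from that block on the assumption that there is a step. Under that assumption, the observations of the block are independent with law

$$\tfrac12N(c_i-a,1)+\tfrac12N(c_i+a,1).$$

Their $\chi^2$ divergence from the law given by the constant is $(\cosh a^2)^{k_i}-1\le e^{1/32}-1$. The two laws therefore have common mass at least $1/2$.

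On every path, the squared distance between the constant and any step is $k_ia^2$. The argument of Lemma 1, applied to the common mass, gives Bayes risk at least $k_ia^2/8$ in block $i$. The blocks are independent, so the total Bayes risk is at least $na^2/8$.

For $\mathcal C(m,0)$, take $j=\lfloor m/2\rfloor$, $c_i=1/2$ and $a=\frac12k^{-1/4}$. For $\mathcal M$, take $j=\lceil n^{1/5}\rceil$, $a=1/(2j)$ and $c_i=(2i-1)a$, which makes $f$ nondecreasing. ∎

**6. Supplementary remarks.**

The adjoined point cannot be omitted from Theorem 3, nor the convex hull from Theorem 2. The step functions $s_\theta$ of Section 2 have $D(|b-a|)=\infty$. They are also ordered, so that

$$\|s_\theta-s_t\|^2=|b-a|\,\Big|\sum_\ell(s_\theta-s_t)(x_\ell)\Big|.$$

The estimate which minimizes $|\sum(Y_\ell-s_t(x_\ell))|$ therefore has risk at most $|b-a|\sqrt n$ under every design. Thus the order $\sqrt n$ in Theorem 2 is attained, and adjoining one constant function raises it to $n$.

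The estimate of Section 5 cannot be replaced by monotone least squares. Let $f\equiv1/2$, and let the design be a bisection which moves left when $\xi_\ell>0$ and right otherwise. Some monotone $g$ then satisfies $g(x_\ell)-\frac12=\frac12\operatorname{sign}\xi_\ell$ for all $\ell$. It lowers the residual sum of squares by $\sum(|\xi_\ell|-\frac14)$, which is of order $n$. By the triangle inequality, the least squares fit is at squared distance of order $n$ from $f$.

Several points remain open. We do not know whether the logarithms in Theorems 3 and 5 can be removed. We do not know whether the lower bound of Theorem 4 holds for $d=2$ when the design rule is known. For a nonconvex class of infinite sequential dimension, with the model assumed exact, Theorem 2 places the risk between the orders $\sqrt n$ and $n$ without determining it.
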